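# The power ordering of Phi-divergence tests for general mixtures

Claude

*Autonomous unpublished manuscript*

**Summary:** The supremum tests based on $\Phi$-divergences are indexed by $s\in\mathbb R$. All of them have the same null limit and the same detection boundary. We show that they are nevertheless totally ordered. At a fixed level and against arbitrary rare signals, a larger index asymptotically rejects whenever a smaller one does, and the rarity condition needed for this is sharp. The order is strict already for normal location mixtures, where we compute the limiting power of every member. Hence higher criticism and the Berk–Jones test are asymptotically inadmissible within their own family. We also find how far the index can be raised. The Gumbel limit holds exactly for $s_n=o(\log\log\log n)$, and at this scale the test gains power on the detection boundary. At the scale $\log n$ optimality is lost and the detection boundary depends on the level. Choosing $s$ from the data asymptotically inflates the level by a factor of at most three.

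## 1. Introduction

Many screening problems ask whether a large collection of $p$-values contains a few that were not produced by noise. Let $P_0$ be the uniform distribution on $(0,1)$, and let $X_1,\dots,X_n$ be i.i.d. with distribution
$$Q_n=(1-\varepsilon_n)P_0+\varepsilon_n\mu_n .$$
The signal distribution $\mu_n$ on $(0,1)$ is unknown and $\varepsilon_n\to0$. We test $\mathcal H_{0,n}:\varepsilon_n=0$ against $\mathcal H_{1,n}:\varepsilon_n>0$. Limits refer to $n\to\infty$, and we abbreviate
$$L=\log\log n,\qquad \ell=\log\log\log n .$$

In the *normal location model*, $\mu_n$ is the law of the one-sided $p$-value of an $N(\vartheta_n,1)$ observation, with $\vartheta_n=\sqrt{2r\log n}$. For $\varepsilon_n=n^{-\beta}$, Ingster [10] found the detection boundary
$$\rho(\beta)=\beta-\tfrac12\quad(\tfrac12<\beta\le\tfrac34),\qquad \rho(\beta)=(1-\sqrt{1-\beta})^2\quad(\tfrac34<\beta<1).$$
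No test has nontrivial asymptotic power if $r<\rho(\beta)$. Donoho and Jin [8] proved that higher criticism has full power if $r>\rho(\beta)$. Jager and Wellner [12] embedded higher criticism ($s=2$) and the test of Berk and Jones [1] ($s=1$) in a family $S_n(s)$, $s\in[-1,2]$, with the same property.

Ditzhaus [6] opened the index set to the whole real line. He showed that all members share the null limit, that all are optimal in the general models of Cai and Wu [2], and that all are powerless on the detection boundary. The last statement extends a result of Ditzhaus and Janssen [7]. None of these theorems distinguishes between two indices. This raises the question of the present paper: *is anything gained by going beyond $s=2$, and how far can one go?*

The comparisons within the family that we know describe a trade-off. Jager and Wellner relate large indices to heavy tails and small ones to light tails. Numerical studies favour different members for different sparsities [14], and the computed rejection boundaries cross [18]; see also [9]. Porter and Stewart [16] developed a higher-order power theory to compare higher criticism with the generalized likelihood ratio test. Closest in spirit to our question is the work of Kock and Preinerstorfer [13] on a different family. They showed that the consistency sets of $p$-norm tests in the Gaussian sequence model grow with $p$.

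We obtain the following results.

1. For rare signals there is asymptotically no trade-off. If $\varepsilon_n=o(L^{-1/2})$, the rejection regions are asymptotically nested in $s$, whatever $\mu_n$ is. The rate $L^{-1/2}$ is sharp.
2. Near the curved part of the normal detection boundary we determine the limiting power of every member. There is a phase transition at $s=1/\sqrt r$. Each member is powerless against some alternative that a given larger index detects with power tending to one.
3. The null limit in [6] extends to indices $s_n$ if and only if $s_n=o(\ell)$. For $s_n\sim\tau\ell$ with small $\tau>0$, the test keeps the known optimality and has power on the curved part of the boundary. For $s_n\sim\kappa\log n$ with $\kappa>0$, optimality is lost.
4. The smallest $p$-value over all $s\in\mathbb R$ has a nondegenerate null limit.

Section 2 treats the null hypothesis and Section 3 the ordering. Section 4 applies both to sparse mixtures, and Section 5 discusses limitations. All proofs are in Section 6.

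## 2. The test family and its limits under the null

### 2.1. The test statistics

The functions of [12, 6] can be written as
$$\phi_s(x)=\int_1^x(x-y)y^{s-2}\,dy,\qquad K_s(u,v)=v\phi_s\Big(\frac uv\Big)+(1-v)\phi_s\Big(\frac{1-u}{1-v}\Big).\tag{2.1}$$
For $s\ne0,1$ we have $\phi_s(x)=(x^s-1-s(x-1))/(s(s-1))$. We call $u/v$ and $(1-u)/(1-v)$ the *two ratios*. With the empirical distribution function $\mathbb F_n$, put
$$T_n(s)=nS_n(s)=\sup_{X_{1:n}\le v<X_{n:n}}nK_s(\mathbb F_n(v),v).$$
The null law of $T_n(s)$ is continuous. Fix $\alpha\in(0,1)$, let $c_n(s)$ be its $(1-\alpha)$-quantile, and let $\varphi_n(s)=\mathbf 1\{T_n(s)>c_n(s)\}$.

Set $r_n=L+\frac12\ell-\frac12\log(4\pi)$. By Jaeschke's theorem [11], in the form given in [12, Theorem 3.1], under the null
$$T_n(2)-r_n\xrightarrow{d}Y,\qquad P(Y\le y)=\exp(-4e^{-y}).\tag{2.2}$$

The two ends of the family are governed by the Rényi-type statistics
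$$R_n^\pm=\sup_{X_{1:n}\le v<X_{n:n}}\max\Big\{\Big(\frac{\mathbb F_n(v)}v\Big)^{\pm1},\Big(\frac{1-\mathbb F_n(v)}{1-v}\Big)^{\pm1}\Big\}.$$
Here $R_n^+$ is a two-tailed version of the statistic of Simes [17]. Let $\Pi$ be a standard Poisson process with jump times $\Gamma_1<\Gamma_2<\cdots$, and put
$$D^+=\sup_k\frac k{\Gamma_k},\qquad D^-=\sup_k\frac{\Gamma_{k+1}}k .$$
The random walk $\Gamma_k-k$ oscillates and $\Gamma_k/k\to1$. So both suprema almost surely exceed $1$ and are attained, and their laws are continuous. By Daniels' theorem [5], $P(D^+\le x)=1-1/x$ for $x\ge1$. Let $(R^+,R^-)$ be the componentwise maximum of two independent copies of $(D^+,D^-)$.

### 2.2. Limit distributions under the null

**Theorem 2.1 (Growing index).** Let $s_n/\ell\to\tau\in[-\infty,\infty]$. Then for all $y\in\mathbb R$
$$P_0^n\big(T_n(s_n)-r_n\le y\big)\to\pi(\tau)\exp(-4e^{-y}),$$
where $\pi(0)=1$, $\pi(\pm\infty)=0$ and, for $0<\tau<\infty$,
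$$\pi(\tau)=(1-e^{-1/\tau})^2,\qquad \pi(-\tau)=P(R^-\le e^{1/\tau}).$$
In particular, $T_n(s_n)-r_n\xrightarrow{d}Y$ if and only if $s_n=o(\ell)$.

Let $p_n(s)$ be the exact $p$-value of $T_n(s)$. Zhang and Wu [18] proposed minimizing such $p$-values and computed the minimum over finite sets of indices. Even the whole real line can be searched at a bounded price.

**Theorem 2.2 (Index chosen from the data).** Let $V_\pm$ be the survival function of $R^\pm$ evaluated at $R^\pm$. Let $V_0$ be uniform on $(0,1)$ and independent of $(V_+,V_-)$. Under the null, for every $s_0\in\mathbb R$,
$$\inf_{s\ge s_0}p_n(s)\xrightarrow{d}\min(V_0,V_+),\qquad \inf_{s\in\mathbb R}p_n(s)\xrightarrow{d}\min(V_0,V_+,V_-).$$

Thus the probability that some test $\varphi_n(s)$ with $s\ge s_0$ rejects tends to $2\alpha-\alpha^2$. Over all of $\mathbb R$ the limit is at most $3\alpha$. Mason and Schuenemeyer [15] deliberately combined the Kolmogorov–Smirnov statistic with asymptotically independent Rényi-type statistics. Here a combination of the same kind arises inside a single family.

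## 3. Ordering of the power under the alternative

The main result makes no assumption on the signal distributions.

**Theorem 3.1 (Nested rejection regions).** Let $\mu_n$ be arbitrary.

(a) If $s<t$ and $\varepsilon_n\sqrt L\to0$, then
$$Q_n^n\big(\varphi_n(s)=1,\ \varphi_n(t)=0\big)\to0 .$$

(b) More generally, fix $s$ and let $t_n=s+\Delta_n$, where $\liminf\Delta_n>0$, $\Delta_n=O(\ell)$ and $\Delta_n\varepsilon_n\sqrt L\to0$. If $c_n\sim L$ and $c_n'-c_n\to0$, then
$$Q_n^n\big(T_n(s)>c_n,\ T_n(t_n)\le c_n'\big)\to0 .$$

Since the sequence $\mu_n$ is arbitrary, the convergence is uniform over all signal distributions. The theorem covers $\varepsilon_n=n^{-\beta}$ for every $\beta>0$, so it includes both dense and sparse signals.

A larger index is more sensitive to a surplus of extreme $p$-values and less sensitive to a deficit. A mixture can lower the expected number of $p$-values in a tail only by the factor $1-\varepsilon_n$. Such a small deficit becomes visible only where all the $K_s$ are practically equal. If $\varepsilon_n$ is of exact order $L^{-1/2}$ this fails, and the order can be completely reversed.

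**Theorem 3.2 (Sharpness).** Let $\eta>0$ and $\varepsilon_n=\eta/\sqrt L$. Let $\mu_n$ be the law of $\max\{U,\,2L^2/(\eta^2n)\}$ with $U\sim P_0$. Then for every $s\in\mathbb R$ the power of $\varphi_n(s)$ tends to
$$\alpha+(1-\alpha)\,\Phi\big((2-s)\eta/\sqrt{18}\big),$$
where $\Phi$ is the standard normal distribution function.

## 4. Application

### 4.1. Exact power near the detection boundary

Put
$$g_n(m)=n\varepsilon_n\,\mu_n(0,m/n],\qquad \lambda_n=g_n(1)>0 .$$
So $\lambda_n$ is the expected number of signals below $1/n$. We assume that for some $0<a\le b<1/2$ and $C<\infty$,
$$\begin{gathered}\frac{g_n(m)}{\lambda_nm^a}\to1\ \text{ uniformly on }\Big[\frac1{\log n},\log n\Big],\\ g_n(m)\le C\lambda_nm^b\ \ (1\le m\le n),\qquad \mu_n[1-v,1)\le Cv\ \ (0<v<1).\end{gathered}\tag{4.1}$$
This is a condition on $\mu_n$ alone. By Lemma 6.5 it holds in the normal location model for $1/4<r<1$, with $a=1-\sqrt r$. If $\beta\in(3/4,1)$ solves $\rho(\beta)=r$, then in that model
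$$\varepsilon_n\sim a\,\lambda_n\,n^{-\beta}(4\pi\log n)^{\sqrt r/2}.\tag{4.2}$$

Define $q=1/(1-a)\in(1,2)$, $\gamma(s)=\max\{q,(s-1)/a\}$ and
$$W_s=\sup_{y>0}\frac{\phi_s(1+y)}{y^q}\quad(s<q),\qquad W_s=\frac1{s(s-1)}\sup_k\frac{k^s}{\Gamma_k^{\gamma(s)}}\quad(s\ge q).$$
Then $0<W_s<\infty$ almost surely. For $s<q$ it is a constant, and for $s\ge q$ it has a continuous law.

**Theorem 4.1 (Limiting power).** Assume (4.1), fix $s\in\mathbb R$, and let $\lambda_n^{\gamma(s)}/L\to c\in[0,\infty]$. If $s<q$, suppose that $cW_s\ne1$. Then the power of $\varphi_n(s)$ tends to
$$\alpha+(1-\alpha)P(cW_s>1).$$

So the power jumps from $\alpha$ to $1$ when $s<q$, and rises continuously when $s\ge q$. At the transition, $W_q=(D^+)^q/(q(q-1))$. This is a local counterpart of the Poisson boundary found for fixed alternatives in [1, 12].

**Corollary 4.2 (No admissible member).** Assume (4.1) and let $s<t$. There is a sequence $\varepsilon_n=o(n^{-1/2})$ for which the power of $\varphi_n(s)$ tends to $\alpha$ and that of $\varphi_n(t)$ tends to $1$. Hence, against mixtures with $\varepsilon_n=o(L^{-1/2})$, every member is asymptotically strictly dominated by every member with a larger index.

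The loss $L^{1/\gamma(s)}$ disappears at the scale found in Theorem 2.1.

**Theorem 4.3 (Power on the boundary).** Let $s_n/\ell\to\tau\in(0,\infty)$ with $\pi(\tau)>1-\alpha$, and put $x=e^{1/\tau}$.

(a) Let $\mu_n$ be arbitrary and $\varepsilon_n\ell\sqrt L\to0$. If $T_n(s)-r_n\to\infty$ in $Q_n^n$-probability for some fixed $s$, then the power of $\varphi_n(s_n)$ tends to $1$.

(b) Assume (4.1). If $\lambda_n\to\infty$, the power of $\varphi_n(s_n)$ tends to $1$. If $\lambda_n\to\lambda<\infty$, it tends to
$$1-(1-\alpha)\frac{P(D_\lambda\le x)}{1-1/x}\ \ge\ 1-(1-\alpha)\exp(-\lambda x^{-a}),\qquad D_\lambda=\sup_{m>0}\frac{\Pi(m+\lambda m^a)}m .$$

(c) Assume (4.1) and that $\mu_n$ has a nonincreasing density. If $\lambda_n\to0$, the total variation distance between $P_0^n$ and $Q_n^n$ tends to $0$.

By (a), the complete detection results of [6] for $\varepsilon_n=n^{-\beta}$ give full power for $\varphi_n(s_n)$ too. In the normal location model with $1/4<r<1$, nontrivial power begins at the following orders of $\lambda_n$ in (4.2).

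| Test | Critical order of $\lambda_n$ |
|---|---|
| $s\le1/\sqrt r$, including Berk–Jones | $(\log\log n)^{\sqrt r}$ |
| higher criticism | $(\log\log n)^{1-\sqrt r}$ |
| general $s\ge1/\sqrt r$ | $(\log\log n)^{(1-\sqrt r)/(s-1)}$ |
| $s_n\sim\tau\log\log\log n$, $\tau$ small | $1$ |
| likelihood ratio test | $1$ |

### 4.2. A detection boundary that depends on the level

Raising the index does not help forever.

**Theorem 4.4.** Consider the normal location model with $\varepsilon_n=n^{-\beta}$, $\beta\in(1/2,1)$. Let $s_n\ge2$ and $s_n/\log n\to\kappa\in[0,\infty)$. Put
$$\rho_{\kappa,\alpha}(\beta)=\min\Big\{\rho(\beta)+\frac\kappa2\log\frac1{1-\sqrt{1-\alpha}},\ (1-\sqrt{1-\beta})^2\Big\}.$$
The power of $\varphi_n(s_n)$ tends to $1$ if $r>\rho_{\kappa,\alpha}(\beta)$ and to $\alpha$ if $r<\rho_{\kappa,\alpha}(\beta)$.

The whole optimal boundary is therefore attained exactly when $\kappa=0$. As $\kappa$ grows or $\alpha$ shrinks, the boundary moves continuously to that of the Bonferroni test [8].

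## 5. Discussion

Against rare signals there is no best fixed index. Each increase of $s$ is an asymptotic improvement that costs nothing. At the scale $\ell$ a share $1-\pi(\tau)$ of the level is spent on a Simes-type component, which yields power on the boundary. One could also obtain such power by adding the Simes test to higher criticism by hand. Theorem 4.3 shows that the family itself contains a test of this kind.

Our statements concern a fixed level. They do not contradict the Bahadur optimality of the Berk–Jones test [1], which concerns vanishing levels. Nor are they a recommendation for moderate samples: $\ell<1.2$ for $n\le10^{10}$, so in practice even $s=2$ is not small compared with $\ell$. This may explain why numerical studies find a trade-off. We have not determined the limiting power inside the critical window for $r\le1/4$, although Theorem 3.1 applies there.

## 6. Proofs

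We write w.h.p. for "with probability tending to one". Constants $C$ may change from line to line and may depend on a fixed index $s$. Let
$$Z_n(v)=\frac{\sqrt n(\mathbb F_n(v)-v)}{\sqrt{v(1-v)}},\qquad\text{so that}\qquad nK_2(\mathbb F_n(v),v)=\tfrac12Z_n(v)^2 .$$

Let $U_i\sim P_0$, $\xi_i\sim\mu_n$ and $B_i\sim\text{Bernoulli}(\varepsilon_n)$ be independent. We take $X_i=\xi_i$ if $B_i=1$ and $X_i=U_i$ otherwise. Then
$$N(m):=n\mathbb F_n(m/n)=N_0(m)+N_1(m)-N_2(m),$$
where $N_0$, $N_1$, $N_2$ count, in $(0,m/n]$, all $U_i$, the signals, and the replaced $U_i$. A superscript $0$ marks a statistic of $U_1,\dots,U_n$.

We use three consequences of (2.1).

**(P1)** The map $u\mapsto K_s(u,v)$ is convex with minimum $0$ at $v$. For $x>1$, $\phi_s(x)$ is strictly increasing in $s$.

**(P2)** The quotient $\phi_s(x)/\phi_2(x)$ lies between $1$ and $x^{s-2}$. Hence $K_s/K_2$ lies between the $(s-2)$th powers of the two ratios.

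**(P3)** Let $m=n\min(v,1-v)$ and $(1+|s-2|)\sqrt{L/m}\le1/10$. Then, with an absolute constant $C$ and for all $u$,
$$\Big|\min\{\sqrt{2nK_s(u,v)},2\sqrt L\}-\min\{\sqrt{2nK_2(u,v)},2\sqrt L\}\Big|\le\frac{C|s-2|L}{\sqrt m}.$$

To see (P3), suppose first that $2nK_2\le9L$. Then both ratios are within $3\sqrt{L/m}$ of $1$, and (P2) applies. At $2nK_2=9L$ this gives $2nK_s>4L$. For larger values of $K_2$, both minima equal $2\sqrt L$ by (P1).

**Lemma 6.1.** Let $J$ be the counting function of $n$ i.i.d. points in $(0,\infty]$, and let $g=\mathbb EJ$. Uniformly in their law, for $x,j\ge1$ and fixed $d$,
$$P\Big(\sup\frac Jg>x\Big)\le\frac1x,\qquad \mathbb E\sup_{g\ge j}\Big(\frac Jg-1\Big)^2\le\frac Cj,\qquad \sup_{0<g\le L^d}\frac{(J-g)^2}g=O_P(\ell).$$

*Proof.* By the quantile transformation we may take $g(m)=m$ on $(0,n]$. The first bound is Daniels' theorem. Conditioning on $J(m)$ and using the Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E\sup_{m'\le m}(J(m')-m')^2\le Cm$. Summing over dyadic blocks gives the second bound, and the third on $g\ge1$. On $g\le1$ the third follows from the first. ∎

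Fix $d\ge6$ and let $\mathcal M=[L^d/n,\,1-L^d/n]$. Write $T_n(s)=\max\{M_n(s),E_n(s)\}$, where $M_n(s)$ is the part of the supremum inside $\mathcal M$ and $E_n(s)$ the part outside. Put $R_n(s)=R_n^+$ for $s\ge0$ and $R_n(s)=R_n^-$ for $s<0$.

**Lemma 6.2.** Under the null the following hold.

(a) If $m_n=O(L^2)$, then $T_n(2)=T_n'+o_P(1)$, where $T_n'$ is independent of the labels and values of the observations in $I_n=(0,m_n/n]\cup[1-m_n/n,1)$.

(b) $(T_n(2)-r_n,R_n^+,R_n^-)\xrightarrow{d}(Y,R^+,R^-)$, with $Y$ independent of $(R^+,R^-)$. Moreover, $E_n(s)=O_P(\ell)$ for fixed $s$.

(c) For all $A,\delta>0$, w.h.p. the following inequalities hold simultaneously:
$$|M_n(s)-T_n(2)|\le\delta\qquad(|s|\le A\ell),\tag{6.1}$$
$$\log M_n(s)\le\ell+1+\delta|s|\qquad(s\in\mathbb R),\tag{6.2}$$
$$\log E_n(s)\le|s|\log R_n(s)+\delta\ell\qquad(s\in\mathbb R),\tag{6.3}$$
$$\log T_n(s)\ge|s|(\log R_n(s)-\delta)\qquad(|s|\ge\delta\ell).\tag{6.4}$$

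*Proof.* Lemma 6.1 gives $E_n(2)=O_P(\ell)$. So by (2.2), w.h.p. $M_n(2)=T_n(2)\le3L/2$.

(a) Replace every observation in $I_n$ by a fresh uniform variable on the complement of $I_n$. The new sample is independent of the labels and values that were replaced. All counts change by $O_P(L^2)$, so $Z_n$ changes by $O_P(1/L)$ uniformly on $\mathcal M$. Let $T_n'$ be the supremum of $nK_2$ over $\mathcal M$ for the new sample.

(b) On $n\min(v,1-v)\ge j$ both ratios are $1+O_P(j^{-1/2})$ by Lemma 6.1. On the two remaining intervals, the rescaled observations converge to independent Poisson processes on $(0,j]$. By (a) these are asymptotically independent of $T_n(2)$. Now let $j\to\infty$ and use $D^\pm>1$. The bound on $E_n(s)$ follows from (P2).

(c) Inequality (6.1) follows from (P3). On $\mathcal M$ both ratios tend to $1$ uniformly, so (P2) gives (6.2). It also gives
$$E_n(s)\le E_n(2)\,(R_n^-)^2\,R_n(s)^{|s|},$$
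where the middle factor is not needed for $s\ge2$. This proves (6.3).

Finally, let $\zeta_n=n\min(X_{1:n},1-X_{n:n})$. Keeping only one summand of $K_s$ shows
$$T_n(s)\ge\zeta_n\max\{\phi_s(R_n^+),\phi_s(1/R_n^-)\}.$$
The variables $\zeta_n$ and $\log R_n^\pm$ are bounded away from $0$ and $\infty$ in probability. So the explicit formula for $\phi_s$ yields (6.4). ∎

By (6.2)–(6.4), under the null,
$$|s_n|^{-1}\log T_n(s_n)=\log R_n(s_n)+o_P(1)\qquad\text{if }|s_n|/\ell\to\infty.\tag{6.5}$$

**Proof of Theorem 2.1.** For $\tau=\pm\infty$ use (6.5). Let $\tau$ be finite and $\eta\in(0,1)$.

On $\{|\tau|\log R_n(s_n)<1-\eta\}$, (6.3) gives $E_n(s_n)\le L^{1-\eta/2}$ w.h.p. There $T_n(s_n)=T_n(2)+o_P(1)$ by (6.1). On $\{|\tau|\log R_n(s_n)>1+\eta\}$, (6.4) gives $T_n(s_n)\ge L^{1+\eta/2}$ w.h.p. The limit laws are continuous, so letting $\eta\downarrow0$ yields
$$P(T_n(s_n)-r_n\le y)=P\big(T_n(2)-r_n\le y,\ |\tau|\log R_n(s_n)\le1\big)+o(1).\tag{6.6}$$
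Now apply Lemma 6.2(b). Since $R^+$ and $R^-$ are unbounded, $\pi(\tau)<1$ for $\tau\neq0$. The last claim follows by passing to subsequences. ∎

**Proof of Theorem 2.2.** Let $p_n^\pm$ be the exact $p$-values of $R_n^\pm$. By Lemma 6.2(b),
$$(p_n(2),p_n^+,p_n^-)\xrightarrow{d}(V_0,V_+,V_-).$$
By Lemma 6.2 and (6.5), $p_n(s_0)=p_n(2)+o_P(1)$ and $p_n(\pm L)=p_n^\pm+o_P(1)$. This bounds both infima from above.

For the lower bound fix $\eta>0$. Choose $A\ge4$ such that, for large $n$, both $\log R_n^\pm$ lie in $[2/A,A/4]$ with probability at least $1-\eta$. Let $\delta\le1/A$. Suppose that this event occurs, together with (6.1)–(6.4) and $T_n(2)\ge L/2$. We claim that every $s$ satisfies one of

- (I) $|s|\le A\ell$ and $T_n(s)\le T_n(2)+\delta$;
- (II) $|s|\ge\ell/A$ and $\log T_n(s)\le|s|(\log R_n(s)+A\delta)$.

If $T_n(s)=M_n(s)$, then (6.1) gives (I) for $|s|\le A\ell$, and (6.2) gives (II) for $|s|>A\ell$. If $E_n(s)>M_n(s)$, then $|s|\ge\ell/A$, because otherwise (6.3) and (6.1) would give $E_n(s)\le\sqrt L<M_n(s)$. So (6.3) gives (II).

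Write $p_n(s)=P^*(T_n^*(s)\ge T_n(s))$, where the star refers to an independent null sample. Apply (6.1) and (6.4) to that sample. In cases (I) and (II), respectively,
$$p_n(s)\ge P^*\big(T_n^*(2)\ge T_n(2)+2\delta\big)-o(1),$$
$$p_n(s)\ge P^*\big(\log R_n^*(s)\ge\log R_n(s)+(A+1)\delta\big)-o(1),$$
where $o(1)$ does not depend on $s$. The null distribution functions of $T_n(2)-r_n$ and $\log R_n^\pm$ converge uniformly to continuous limits. For small $\delta$ and large $n$, the right sides are therefore at least $p_n(2)-\eta$ and $p_n^{\operatorname{sign}s}-\eta$. For $s\in[s_0,0]$ only (I) can occur when $n$ is large. Since $\eta$ is arbitrary, both claims follow. ∎

The next lemma allows us to handle an arbitrary signal distribution.

**Lemma 6.3.** Let $\mathbb Z(v)=\mathbb B(v)/\sqrt{v(1-v)}$ for a Brownian bridge $\mathbb B$. Let $\Lambda\ge2$, and let $I$ be an interval of length at most $\Lambda$ on the logit scale. For every bounded $f:I\to\mathbb R$ and $0<\delta<1/2$,
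$$P\Big(\big|\sup_I(\mathbb Z+f)\big|\le\delta\Big)\le C\delta\sqrt{\log(\Lambda/\delta)},$$
with an absolute constant $C$.

*Proof.* On the logit scale $\mathbb Z$ is a stationary Ornstein–Uhlenbeck process. Its oscillation over a cell of length $h\le1$ has fourth moment at most $Ch^2$. Divide $I$ into $p=\lceil\Lambda^2\delta^{-5}\rceil$ equal cells $I_k$, and pick $v_k\in I_k$. Some oscillation exceeds $\delta$ with probability at most $C\Lambda^2/(p\delta^4)\le C\delta$. Otherwise the supremum is within $\delta$ of $\max_k\{\mathbb Z(v_k)+\sup_{I_k}f\}$.

Nazarov's inequality [3, Theorem 1] states that a centered Gaussian vector $G\in\mathbb R^p$ with unit variances satisfies
$$P(G\le y+\delta)-P(G\le y)\le\delta(\sqrt{2\log p}+2)\qquad\text{for all }y\in\mathbb R^p .$$
Apply it with $4\delta$ in place of $\delta$. ∎

**Proof of Theorem 3.1.** By Theorem 2.1, $c_n(s)\sim L$ and $c_n(t)-c_n(s)\to0$. So it suffices to prove (b). Choose $\omega_n\to\infty$ with $\omega_n\le\ell$ and $\omega_n\Delta_n^2\varepsilon_n^2L\to0$. Put
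$$m_0=\omega_n\Delta_n^2L^2,\qquad\text{so that}\qquad \varepsilon_n^2m_0=o(L).$$
Call $v\in[X_{1:n},X_{n:n})$ a *witness* if $nK_s(\mathbb F_n(v),v)>c_n$. Steps 1 and 2 treat witnesses with $nv\le m_0$. Those with $n(1-v)\le m_0$ are symmetric.

*Step 1: a surplus in the tail forces $T_n(t_n)>c_n'$.* This step is deterministic. For $x>1$ let $\psi(x)$ be the mean of $\log y$ under the probability density proportional to $(x-y)y^{s-2}$ on $[1,x]$. These densities have monotone likelihood ratio, so $\psi$ is nondecreasing. Also $\psi(x)\sim(x-1)/3$ as $x\downarrow1$. Since $y^{\Delta}\ge1+\Delta\log y$, (2.1) gives
$$\frac{\phi_{t_n}(x)}{\phi_s(x)}\ge1+\Delta_n\psi(x)\ge1+C^{-1}\Delta_n\min(x-1,1).\tag{6.7}$$

Let $v$ be a witness with $m=nv\le m_0$ and $\mathbb F_n(v)>v$. Choose $u\in(v,\mathbb F_n(v))$ with $nK_s(u,v)=c_n$, and put $x=u/v$. By convexity, $\phi_s(x)\ge\phi_s(2)(x-1)$ if $x\ge2$. Thus, for large $n$,
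$$n(u-v)=m(x-1)\le\max(m_0,CL)=m_0 .$$
The second summand of $nK_s(u,v)$ is therefore $O(m_0^2/n)$, and $m\phi_s(x)=c_n-o(1)$. As $\phi_s(x)\le C(x-1)^2$ on $[1,2]$, we get $\min(x-1,1)\ge C^{-1}\sqrt{L/m_0}$. By (P1) and (6.7), for large $n$,
$$T_n(t_n)\ge m\phi_{t_n}(x)\ge c_n-o(1)+C^{-1}\sqrt{L/\omega_n}>c_n' .$$

*Step 2: w.h.p. no deficit in the tail is a witness.* We have $N\ge\tilde N:=N_0-N_2$, and $\tilde N$ is a counting function with mean $(1-\varepsilon_n)m$. By Lemma 6.1, uniformly over all $m\le m_0$ with $1\le N(m)<m$,
$$\frac{(m-N(m))^2}m\le2\varepsilon_n^2m_0+O_P(\ell)=o_P(L),\qquad \frac m{N(m)}\le\frac m{\max(1,\tilde N(m))}=O_P(1).$$
By (P2), $nK_s=o_P(L)$ uniformly over these points.

*Step 3: the remaining range.* W.h.p. $[m_0/n,1-m_0/n]\subset[X_{1:n},X_{n:n})$. Cover this range by $\mathcal M$, taken with $d=6$, and by $O(\ell)$ dyadic blocks $[2^jm_0/n,2^{j+1}m_0/n]$ and their mirror images. For each of these intervals $I$, let $m_I=\min_{v\in I}n\min(v,1-v)$.

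Property (P3) applies on $I$ to both $s$ and $t_n$. So if $I$ contains a witness and $T_n(t_n)\le c_n'$, then
$$\Big|\sup_I|Z_n|-\sqrt{2c_n}\Big|\le w_I:=\frac{C\Delta_nL}{\sqrt{m_I}}+\frac{|c_n-c_n'|}{\sqrt L}.$$
The same inequality then holds for $\sup_IZ_n$ or for $\sup_I(-Z_n)$.

Condition on all $B_i$ and $\xi_i$. W.h.p. there are $n'\ge n/2$ noise observations, and these are i.i.d. uniform. Then
$$Z_n=\sqrt{n'/n}\,Z'+f,$$
where $Z'$ is their standardized empirical process and $f$ is fixed by the conditioning. The weighted approximation of [4] provides a coupling with a Brownian bridge such that, for $0\le\nu<1/4$,
$$\sup_{1/n'\le v\le1-1/n'}(n'v(1-v))^\nu\,|Z'(v)-\mathbb Z(v)|=O_P(1).$$
Take $\nu=1/5$. Then w.h.p., uniformly in the conditioning, $\sup_I|Z'-\mathbb Z|\le m_I^{-1/6}$ for all $I$.

Put $\delta_I=w_I+m_I^{-1/6}$. By Lemma 6.3, applied to $\pm\mathbb Z$, it remains to show that
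$$\sum_I\delta_I\sqrt{\log(\Lambda_I/\delta_I)}\to0,$$
where $\Lambda_I=2$ for the dyadic blocks and $\Lambda_{\mathcal M}=2\log n$. For $I=\mathcal M$ we have $1/L\le\delta_I=o(L^{-1/2})$ and $\log(\Lambda_I/\delta_I)=O(L)$, so this term vanishes. The dyadic blocks contribute at most
$$C\sum_I\sqrt{\delta_I}\le C\big(\omega_n^{-1/4}+\ell L^{-1/4}+m_0^{-1/12}\big)\to0 .\qquad∎$$

**Proof of Theorem 3.2.** Put $m_n=2L^2/\eta^2$, so that $\varepsilon_n\sqrt{m_n}=\sqrt{2L}$. In this proof we take $\xi_i=\max(U_i,m_n/n)$, which gives the correct law of the sample. Then $N=N_0$ on $m\ge m_n$. By Lemma 6.2 this range contributes $T_n^0(2)+o_P(1)$ to $T_n(s)$.

On $m<m_n$ we have $N=\tilde N$, and by Lemma 6.1, uniformly,
$$\frac{|m-N(m)|}{\sqrt m}\le\sqrt{2Lm/m_n}+O_P(\sqrt\ell).$$
For $m\le L$ with $N(m)\ge1$, the ratios and their reciprocals are $O_P(1)$, so $nK_s=O_P(\ell)$. For $L\le m\le m_n/2$ the ratios tend to $1$, so $nK_s\le(1/2+o_P(1))L$. W.h.p. neither range leads to rejection.

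Let $m=hm_n$ with $1/2\le h<1$. The process $\mathbb W_n(h)=(\mathbb E\tilde N(m)-\tilde N(m))/\sqrt{m_n}$ is a tail empirical process and converges weakly to Brownian motion. Uniformly in $h$, $N(m)/m=1-\varepsilon_n+O_P(1/L)$. Moreover,
$$\sqrt{\phi_s(x)/\phi_2(x)}=1+\tfrac16(s-2)(x-1)+O((x-1)^2)\qquad(x\to1).$$
Hence, uniformly in $h$,
$$\sqrt{2nK_s}=\sqrt{2Lh}+\mathbb W_n(h)/\sqrt h+(2-s)\eta\sqrt{h/18}+o_P(1).$$
By asymptotic equicontinuity, the supremum over $h$ equals $\sqrt{2L}+\mathbb W_n(1)+(2-s)\eta/\sqrt{18}+o_P(1)$. Finally, $\sqrt{2c_n(s)}=\sqrt{2L}+o(1)$, and $\mathbb W_n(1)$ is asymptotically independent of $T_n^0(2)$ by Lemma 6.2(a). ∎

**Lemma 6.4.** Assume (4.1) and $\lambda_n\le L$, and choose $d\ge6$ with $d(1/2-b)\ge2$. Then w.h.p. no $U_i$ outside $\mathcal M$ is replaced and no signal lies to the right of $\mathcal M$. For every $A$,
$$\sup_{|s|\le A\ell}|M_n(s)-T_n^0(2)|=o_P(1).$$

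*Proof.* We have $n\varepsilon_n=g_n(n)\le CLn^b$. So $\varepsilon_nL^d\to0$, which gives the first claim. It also follows that, for $m\ge1$, the expected number of signals and replaced points within distance $m/n$ of $\{0,1\}$ is at most $CLm^b$. Summing over dyadic blocks,
$$\mathbb E\sup_{\mathcal M}|Z_n-Z_n^0|\le CL^{1-d(1/2-b)}\le C/L .$$
Thus $M_n(2)=T_n^0(2)+o_P(1)$, and (P3) completes the proof. ∎

**Proof of Theorem 4.1.** By passing to subsequences we may assume that $\lambda_n>L$ for all $n$ or that $\lambda_n\le L$ for all $n$. In the first case $c=\infty$. For a large fixed $m$, w.h.p. $N(m)\ge Lm^a/2$, and so $T_n(s)\ge\phi_s(2)(N(m)-m)>2L$.

Now let $\lambda_n\le L$ and apply Lemma 6.4. The right tail contributes $O_P(\ell)$, as under the null. In the left tail $N=N_0+N_1\ge N_0$ w.h.p., so points with $N(m)<m$ contribute $O_P(\ell)$, as in Step 2 above. The second summand of $nK_s$ is $o_P(1)$ throughout the left tail. Therefore
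$$T_n(s)=\max\{T_n^0(2),\Sigma_n\}+o_P(1),$$
where
$$\Sigma_n=\sup_{m\le L^d}\Psi(m),\qquad \Psi(m)=m\,\phi_s\Big(\max\Big\{1,\frac{N_0(m)+N_1(m)}m\Big\}\Big).$$
Under the monotone coupling of the $B_i$, $\Sigma_n$ is nondecreasing in $\varepsilon_n$. Since $0<W_s<\infty$, the cases $c\in\{0,\infty\}$ follow by comparison from $0<c<\infty$, which we now assume. Write $\lambda=\lambda_n$ and $\gamma=\gamma(s)$. It suffices to show that $\Sigma_n/\lambda^\gamma\xrightarrow{d}W_s$, asymptotically independently of $T_n^0(2)$.

W.h.p. there is no point with $m\le1/\log n$. On the remaining range $g_n(m)\sim w:=\lambda m^a$ uniformly. Put $y=w/m$, so that $m=\lambda^qy^{-q}$.

Fix $\delta\in(0,1)$. On $\delta\le y\le1/\delta$, Lemma 6.1 gives $(N_0+N_1)/m=1+y+o_P(1)$ uniformly. On $y\le\delta$ it gives $(N_0+N_1)/m\le3$ w.h.p., and then
$$\Psi\le C\,\frac{(N_0-m)^2+N_1^2}m\le O_P(\ell)+C\lambda^q\delta^{2-q}.$$
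Since $\ell=o(\lambda^q)$ and $q<2$, for every $y_0>0$
$$\lambda^{-q}\sup_{y\le y_0}\Psi\ \xrightarrow{P}\ \sup_{y\le y_0}y^{-q}\phi_s(1+y).\tag{6.8}$$
We will also use $\phi_\sigma(x)\le x^\sigma/(\sigma(\sigma-1))$ for $x\ge1$ and $\sigma>1$.

*The case $s<q$.* Pick $\sigma$ with $\max(s,1)<\sigma<q$. On $y\ge y_0\ge1$, Lemma 6.1 gives $(N_0+N_1)/m\le O_P(1)\,y$. By (P1),
$$\Psi\le O_P(1)\,my^\sigma\le O_P(1)\,\lambda^qy_0^{\sigma-q},$$
where the $O_P(1)$ does not depend on $y_0$. Letting $y_0\to\infty$ in (6.8) yields $\Sigma_n/\lambda^q\xrightarrow{P}W_s$.

*The case $s\ge q$.* Here $m^{1-s}=(\lambda/w)^\gamma$ and $\gamma\ge s$. Fix $j\ge1$. On $w\le j$ we have $m\to0$ uniformly, so w.h.p. $N_0=0$ there. On the scale $w$, the process $N_1$ converges to $\Pi$. Hence
$$\lambda^{-\gamma}\sup_{w\le j}\Psi=\sup_{w\le j}\frac{N_1^s\,w^{-\gamma}}{s(s-1)}+o_P(1)\ \xrightarrow{d}\ \max_{\Gamma_k\le j}\frac{k^s\,\Gamma_k^{-\gamma}}{s(s-1)}.\tag{6.9}$$
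The main term depends on the signals only, so it is independent of $T_n^0(2)$. The limit increases to $W_s$ as $j\to\infty$.

On $\{w\ge j,\ y\ge j\}$, Lemma 6.1 gives $N_0+N_1\le w(1+O_P(j^{-1/2})+o(1))$, and thus
$$\lambda^{-\gamma}\Psi\le\frac{j^{s-\gamma}\,(1+O_P(j^{-1/2})+o(1))^s}{s(s-1)}.\tag{6.10}$$
The range $y\le j$ is covered by (6.8).

If $s>q$, then $\gamma>s>q$, so the last two ranges are negligible as $n\to\infty$ and then $j\to\infty$. If $s=q$, then $\gamma=q$ and
$$\phi_q(1+y)=\int_0^y(y-z)(1+z)^{q-2}dz\le\frac{y^q}{q(q-1)}.\tag{6.11}$$
By (6.8) and (6.10), the last two ranges then contribute at most $1/(q(q-1))$ in the limit. This is smaller than $W_q$, because $D^+>1$. In both cases (6.9) determines the limit. ∎

**Proof of Corollary 4.2.** If $t>q$, then $\gamma(s)<\gamma(t)$. Take $\lambda_n=L^{1/\gamma}$ with $\gamma$ strictly between them.

Let $t\le q$. The supremum defining $W_s$ is attained, since $y^{-q}\phi_s(1+y)$ vanishes at $0$ and at $\infty$. By (P1) and (6.11), $W_s$ is strictly smaller than the essential infimum of $W_t$. Take $\lambda_n=(cL)^{1/q}$ with $1/c$ strictly between them.

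In both cases $\varepsilon_n\le C\lambda_nn^{b-1}=o(n^{-1/2})$. Now apply Theorems 4.1 and 3.1(a). ∎

**Proof of Theorem 4.3.** By Theorem 2.1, $c_n(s_n)=r_n+y^*+o(1)$, where $y^*$ solves
$$(1-1/x)^2\exp(-4e^{-y^*})=1-\alpha .$$

(a) Apply Theorem 3.1(b) with $t_n=s_n$ and $c_n=c_n'=c_n(s_n)$.

(b) If $\lambda_n\to\infty$, then $N(1)\ge x^3$ w.h.p., and $T_n(s_n)\ge\phi_{s_n}(x^3)=L^{3+o(1)}$.

Let $\lambda<\infty$ and apply Lemma 6.4. By Lemma 6.1, $N_1(m)\le O_P(1)m^b$ on $m\ge1$. Also $\limsup_nP(N_1(\delta)>0)\le\lambda\delta^a$ for $\delta>0$. So $\sup_mN_1(m)^2/m=O_P(1)$, and again $E_n(2)=O_P(\ell)$.

The rescaled observations near $0$ converge to a Poisson process with mean function $m+\lambda m^a$. As in Lemma 6.2(b), $R_n^+$ converges to the maximum of $D_\lambda$ and an independent copy of $D^+$, asymptotically independently of $T_n^0(2)$. The proofs of (6.3) and (6.4) for $s\ge2$ now apply unchanged, and Lemma 6.4 replaces (6.1). Hence (6.6) holds with $T_n^0(2)$ in place of $T_n(2)$. The acceptance probability tends to
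$$\exp(-4e^{-y^*})\,(1-1/x)\,P(D_\lambda\le x),$$
which gives the stated formula.

For the inequality, split the Poisson process into independent noise and signal parts. The event $D_\lambda\le x$ requires that the noise part satisfies the same bound and that no signal lies in $(0,1/x)$. So $P(D_\lambda\le x)\le(1-1/x)\exp(-\lambda x^{-a})$.

(c) Let $f_n$ be the density. By monotonicity, $\varepsilon_nf_n(m/n)\le g_n(m)/m\le C\lambda_nm^{b-1}$ for $m\ge1$. Use $(\sqrt{1+h}-1)^2\le\min(|h|,h^2)$ and split the integral at $1/n$:
$$n\int_0^1\big(\sqrt{1+\varepsilon_n(f_n-1)}-1\big)^2\le\lambda_n+\varepsilon_n+n\varepsilon_n^2+C\lambda_n^2\int_1^\infty m^{2b-2}dm\to0 .$$
Thus the Hellinger distance of the product measures tends to $0$. ∎

**Lemma 6.5.** The normal location model with $1/4<r<1$ satisfies (4.1) with $a=1-\sqrt r$ and any $b\in(a,1/2)$. The density of $\mu_n$ is decreasing, and (4.2) holds.

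*Proof.* The density is decreasing because the normal family has monotone likelihood ratio. In particular $\mu_n[1-v,1)\le v$.

Let $H=\Phi'/(1-\Phi)$. This function is increasing and satisfies $z\le H(z)\le z_++1$. With $z=\Phi^{-1}(1-m/n)$,
$$\frac{d\log g_n(m)}{d\log m}=\frac{H(z-\vartheta_n)}{H(z)}.$$
For $|\log m|\le L$ we have $z=\sqrt{2\log n}+O(1)$, so the derivative is $a+O((\log n)^{-1/2})$. Integrating gives the first condition in (4.1).

For $1\le m\le n/2$ we have $0\le z\le\sqrt{2\log n}$. The derivative is then at most $a+2/\vartheta_n$ if $z\ge\vartheta_n/2$, and at most $H(-\vartheta_n/2)/H(0)\to0$ otherwise. Together with $g_n(n)\le2g_n(n/2)$, this gives the second condition.

Finally, (4.2) follows from Mills' ratio and the expansion
$$\Phi^{-1}(1-1/n)=\sqrt{2\log n}-\frac{\log(4\pi\log n)+o(1)}{2\sqrt{2\log n}}.\qquad∎$$

**Proof of Theorem 4.4.** The $(1-\alpha)$-quantile of $R^+$ is $(1-\sqrt{1-\alpha})^{-1}$. Put $\theta=-\kappa\log(1-\sqrt{1-\alpha})$. If $\kappa>0$, then $c_n(s_n)=n^{\theta+o(1)}$ by (6.5). If $\kappa=0$, then $c_n(s_n)\le n^{o(1)}$ by (6.2) and (6.3). Write $\bar\rho=(1-\sqrt{1-\beta})^2$.

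*The case $r>\bar\rho$.* Here $g_n(1)=n^{1-\beta-(1-\sqrt r)_+^2+o(1)}$, so $N(1)\ge2n^\delta$ w.h.p. for some $\delta>0$. By (2.1), $\phi_s(2x)\ge x^s/2$ for $s\ge2$ and $x\ge1$. Hence w.h.p. $T_n(s_n)\ge n^{\delta s_n}/2>c_n(s_n)$.

*The case $\rho(\beta)+\theta/2<r\le\bar\rho$.* Now $\beta<3/4$, $r<1/4$ and $1-2\beta+2r>\theta$. At $m=n(1-\Phi(2\vartheta_n))=n^{1-4r+o(1)}$ we have $g_n(m)=n^{1-\beta-r+o(1)}$ and
$$N(m)-m=g_n(m)(1+o_P(1))+O_P(\sqrt m).$$
By (P1), w.h.p.
$$T_n(s_n)\ge m\phi_2(N(m)/m)\ge n^{1-2\beta+2r-o(1)}>c_n(s_n).$$

*The case $r<\rho_{\kappa,\alpha}(\beta)$.* For $r<\rho(\beta)$ the claim is Ingster's theorem. Otherwise $\kappa>0$, $\beta<3/4$ and $0\le1-2\beta+2r<\theta$. Since $r<\bar\rho$, there is $\delta\in(0,1/2)$ with $g_n(n^\delta)\to0$. Also $\varepsilon_nn^\delta\to0$. So w.h.p. $\mathbb F_n=\mathbb F_n^0$ on $\{n\min(v,1-v)\le n^\delta\}$.

For $n^\delta\le m\le n/2$, (2.2) and Lemma 6.1 give, uniformly,
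$$|N(m)-m|\le O_P(1)\big(\sqrt{Lm}+g_n(m)\big).$$
Here $g_n(m)\le mn^{-\delta}$ for large $n$ by concavity. By the Cauchy–Schwarz inequality,
$$g_n(m)^2\le mn\varepsilon_n^2e^{\vartheta_n^2}=mn^{1-2\beta+2r}.$$
The same deviation bound, without the term $g_n$, holds in the right half and for the sample $U_1,\dots,U_n$.

On $\{n\min(v,1-v)\ge n^\delta\}$ both ratios are therefore $1+O_P(n^{-\delta/3})$. Since $s_n=O(\log n)$, (P2) gives there, for both samples,
$$nK_{s_n}=O_P\big(L+n^{1-2\beta+2r}\big)=o_P(c_n(s_n)).$$
So w.h.p. the test makes the same decision for $X_1,\dots,X_n$ as for $U_1,\dots,U_n$, and its power tends to $\alpha$. ∎
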